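# A Quadratic Stage Barrier for Explicit Stabilised Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runge–Kutta Chebyshev descent (RKCD) is accelerated on quadratics because its stability polynomial equioscillates. Eftekhari, Vandereycken, Vilmart and Zygalakis suggested that its rate might extend to all smooth strongly convex functions. We show that no choice of internal stages achieves this when the damping satisfies $\eta\ge1$. An explicit Runge–Kutta method with fixed coefficients that has the RKCD polynomial, and converges in every dimension on every function of condition number $\kappa\ge2$, needs $\Omega(\sqrt\eta\,\kappa)$ stages. Up to a constant factor, it is no faster than gradient descent. More generally, $N$ oscillations of fixed height in the middle half of the spectrum cost $\Omega(N^2)$ stages, and this order is attained for $N\ge\max\{4,\sqrt\kappa\}$. We also determine, up to absolute constants, the largest convex perturbation of a quadratic that RKCD itself tolerates.

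**Keywords:** Runge–Kutta methods · strongly convex optimisation · lower bounds · spurious fixed points

## 1 Introduction

Let $\mathcal F_{\ell,L}$ be the set of $\ell$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, where $d$ is arbitrary, and let $\kappa=L/\ell$. The minimiser $x_*$ of such a function is the equilibrium of the gradient flow
$$\frac{dx}{dt}=-\nabla f(x).$$
Every explicit Runge–Kutta method for this flow gives an optimisation algorithm, whose behaviour on quadratics is determined by its stability polynomial.

The RKCD method of [1] uses a damped Chebyshev polynomial of degree $s\approx\sqrt{\eta\kappa/2}$, where $\eta$ is the damping. It is shown in [1] to be nearly optimal on quadratics. A partitioned variant is shown to tolerate an additional convex term whose gradient has Lipschitz constant $\beta$ up to a constant multiple of $\ell$. On the strength of experiments, the authors suggest that the rate might hold on all of $\mathcal F_{\ell,L}$.

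A counterexample to RKCD would answer this only in part, because a polynomial does not determine a method. One could reorganise the stages, or add further ones, and hope to repair the nonlinear behaviour without changing anything on quadratics. We show that every such repair destroys the acceleration.

**Contributions.** Assume $\kappa\ge2$ and $\eta\ge1$, and consider explicit methods with fixed coefficients.

1. A method that has the RKCD polynomial and converges on $\mathcal F_{\ell,L}$ has $\Omega(\sqrt\eta\,\kappa)$ stages (Proposition 2). For fixed $\eta$, this is of the order of the square of the degree.
2. The obstruction is oscillation itself. A convergent method whose polynomial has $N$ oscillations of fixed height in the middle half of $[\ell,L]$ has $\Omega(N^2)$ stages. This is sharp for $N\ge\max\{4,\sqrt\kappa\}$ (Propositions 3 and 5).
3. If RKCD is tuned to $[\ell,L+\Delta]$, the perturbations it tolerates are those with $\beta$ up to order $\sqrt{\ell(\ell+\Delta)}$ (Proposition 4). A margin $\Delta\asymp L$ keeps the acceleration and enlarges the range in [1] by a factor of order $\sqrt\kappa$. With the tuning of [1] and large $\kappa$, RKCD diverges on an explicit function of four variables.

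Several negative results precede ours. The lower bound of Drori and Taylor [2] excludes the optimal quadratic rate on $\mathcal F_{\ell,L}$, but only by a constant factor in complexity. The heavy-ball method, which is the stationary limit of the Chebyshev recurrence, can cycle [3] and does not accelerate on $\mathcal F_{\ell,L}$ [4]. Worst-case rates of stationary multistep methods are characterised in [5], and a failure of Chebyshev step sizes is observed numerically in [6]. Sanz-Serna and Zygalakis [7] study contractivity of Runge–Kutta methods, which is a different requirement from convergence.

Closest in spirit are [8, 9], which compare realisations of one Chebyshev polynomial by their sensitivity to Hessian or gradient perturbations. Our question is how many stages are needed for convergence on a fixed nonquadratic objective, with no restriction on the tableau. On the positive side, the later analyses of RKCD that we know treat small steps [10] or linear problems [11].

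Section 2 fixes the setting. Section 3 states the lower bounds, Section 4 gives the threshold for RKCD, and Section 5 presents the explicit example. The proofs are in the appendix.

## 2 Runge–Kutta methods and stabilised descent

Throughout, $\kappa\ge2$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements and have not been optimised.

For $0<\beta\le L-\ell$, let $\mathcal Q_\beta$ consist of the functions, in any dimension, of the form
$$f(x)=\tfrac12x^TAx+g(x),\qquad \ell I\preceq A\preceq(L-\beta)I,\qquad g\text{ convex and }\beta\text{-smooth}.\tag{1}$$
These classes increase with $\beta$: truncate the eigenvalues of $A$ and move the remainder into $g$. Each contains all quadratics in $\mathcal F_{\ell,L}$, and $\mathcal Q_{L-\ell}=\mathcal F_{\ell,L}$.

By a *method with $S$ stages* we mean the iteration
$$X_i=x_n-h\sum_{j<i}a_{ij}\nabla f(X_j)\quad(1\le i\le S),\qquad x_{n+1}=x_n-h\sum_{j=1}^Sb_j\nabla f(X_j),\tag{2}$$
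with $h>0$ and $\sum_jb_j=1$. The real coefficients and the step size may depend on $\ell,L,\beta$, but not on $f$, $d$ or the iterates. Write $\mathsf A=(a_{ij})$ and $\mathsf b=(b_j)$. On $f(x)=\lambda x^2/2$, one step multiplies $x_n$ by the stability polynomial
$$r(\lambda)=1-h\lambda\,\mathsf b^T(I+h\lambda\mathsf A)^{-1}\mathbf 1 .$$

Adapting a term from [12], we call a method *$\beta$-regular* if $x_*$ is its only fixed point for every $f\in\mathcal Q_\beta$. A method *converges on* $\mathcal Q_\beta$ if $x_n\to x_*$ for every $f\in\mathcal Q_\beta$ and every $x_0$. Convergence implies regularity, and our lower bounds use only regularity.

To define RKCD, choose $\eta\ge1$ and a positive integer $s$ such that
$$\Lambda:=\ell(1+2s^2/\eta)\ge L .$$
The choice in [1] is the least such $s$. We allow larger values and call $\Delta=\Lambda-L$ the *margin*. Let $T_j$ be the Chebyshev polynomials of the first kind, and put
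$$m=\frac{\Lambda+\ell}2,\qquad \rho=\frac{\Lambda-\ell}2,\qquad \omega_0=\frac m\rho=1+\frac\eta{s^2}=\cosh\tau,\qquad t_j=T_j(\omega_0),\qquad\alpha=\frac1{t_s}.$$
Multiplying the $j$th internal stage of [1, Algorithm 1] by $t_j$ gives the following form of that $s$-stage method.

> **Algorithm 1 (one step of RKCD).** Let $\Psi_j(y)=\big(my-t_j\nabla f(y/t_j)\big)/\rho$. Compute
> $$y_0=x_n,\qquad y_1=\Psi_0(y_0),\qquad y_{j+1}=2\Psi_j(y_j)-y_{j-1}\quad(1\le j<s),$$
> and return $x_{n+1}=y_s/t_s$.

Its stability polynomial is
$$r_s(\lambda)=\alpha\,T_s\big((m-\lambda)/\rho\big).$$
We have $\omega_0\le3$, $\tanh(\tau/2)=\sqrt{\ell/\Lambda}$, $2\sinh(\tau/2)=\sqrt{2\ell/\rho}$ and $t_s\ge1+\eta\ge2$. These give
$$\rho\sinh\tau=\sqrt{\ell\Lambda},\qquad 2\sqrt{\ell/\Lambda}\le\tau\le\sqrt{2\ell/\rho}\le2\tau,\qquad e^{s\tau}\le t_s^2,\qquad s\tau\le\sqrt{2\eta}.\tag{3}$$

## 3 A stage barrier for strongly convex functions

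Let
$$\mathcal I=[\ell+\beta/4,\;L-\beta/4].$$
This interval contains the middle half of $[\ell,L]$, and equals it when $\mathcal Q_\beta=\mathcal F_{\ell,L}$. Its length is at least $L/4$.

Quadratic objectives forbid real solutions of $r(\lambda)=1$ in $[\ell,L]$. Although Hessians have real spectra, nonquadratic objectives also restrict the complex solutions.

**Proposition 1.** *Consider a $\beta$-regular method with $S$ stages. For every $y>0$, the equation $r(\lambda)=1$ has at most $43\,Sy/\beta$ complex roots, counted with multiplicity, within distance $y$ of $\mathcal I$.*

The roots of $r_s=1$ lie on a thin ellipse around $[\ell,\Lambda]$. Counting them gives the first barrier.

**Proposition 2.** *Let $\eta\ge1$ and $\Lambda\ge L$. Every $\beta$-regular method with stability polynomial $r_s$ has*
$$S\ge c\sqrt\eta\;\beta/\ell$$
*stages. In particular, convergence on $\mathcal F_{\ell,L}$ requires $S\ge c\sqrt\eta\,\kappa$.*

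On $f(x)=\ell x^2/2$, a step of such a method multiplies the objective by $\alpha^2$. If the method converges on $\mathcal F_{\ell,L}$, its effective rate per gradient evaluation therefore satisfies, by (3),
$$\alpha^{2/S}\ge\exp\big(-2\sqrt{2\eta}/S\big)\ge1-C/\kappa .$$
This is the order of gradient descent, uniformly in the damping.

The barrier does not depend on reproducing $r_s$ exactly. Say that $r$ has *$N$ oscillations of height $\gamma$* if there are points $\mu_0<\dots<\mu_N$ in $\mathcal I$ with $|r(\mu_i)|\le1$ such that the increments $r(\mu_{i+1})-r(\mu_i)$ alternate in sign and have modulus at least $\gamma$.

**Proposition 3.** *If the stability polynomial of a $\beta$-regular method has $N\ge4$ oscillations of height $\gamma>0$, then*
$$S\ge c\sqrt\gamma\;N^2\,\frac{\beta}{\mu_N-\mu_0}.$$

For example, $r_s$ takes the values $\pm\alpha$ alternately at the points $\ell+2\rho\sin^2(\pi k/2s)$, $0\le k\le s$. In the variable $\sqrt{\lambda-\ell}$, these points have spacing at most $\pi\sqrt{\ell/(2\eta)}$, while $\mathcal I$ has length at least $\sqrt L/8$. Hence
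$$\text{at least }\sqrt{\eta\kappa}/18-1\text{ of these points lie in }\mathcal I.\tag{4}$$
For fixed $\eta$ and large $\kappa$, a method that converges on $\mathcal F_{\ell,L}$ therefore needs $\Omega(\kappa)$ stages even to satisfy $|r-r_s|\le\alpha/2$ on $\mathcal I$.

## 4 The largest admissible perturbation of a quadratic

We now return to Algorithm 1 and set
$$\beta_*=\sqrt{\ell(\ell+\Delta)}.$$

**Proposition 4.** *Let $\eta\ge1$, $\Lambda\ge L$ and $0<\beta\le L-\ell$.*

*(a) If $\beta\le c\beta_*$, then for every $f\in\mathcal Q_\beta$ and every $x_0$, the RKCD iterates satisfy*
$$\|x_n-x_*\|\le128\,\frac\Lambda\ell\,\alpha^{n/4}\,\|x_0-x_*\|.$$

*(b) If $\beta\ge C\beta_*$, then RKCD does not converge on $\mathcal Q_\beta$. If also $\Delta\le(L-\ell)/2$, there are $f\in\mathcal Q_\beta$ on $\mathbb R^4$ and $x_0\ne x_*$ with $\|x_n-x_*\|\ge3^n\|x_0-x_*\|$ for all $n$.*

By (3), the rate in (a) is at most $\exp(-\frac14\sqrt{\ell/\Lambda})$ per gradient evaluation. It is accelerated whenever $\Lambda=O(L)$.

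**The least number of stages.** With the tuning of [1], the margin comes only from rounding $s$ upwards, and $0\le\Delta\le4\ell s/\eta\le6\ell\sqrt\kappa$. Thus $\ell\le\beta_*\le3\ell\kappa^{1/4}$. Once $\kappa$ exceeds an absolute constant, RKCD diverges on some function in $\mathcal F_{\ell,L}$, for every $\eta\ge1$. If $\sqrt{(\kappa-1)\eta/2}$ is an integer, a perturbation with $\beta=C\ell$ already causes divergence.

**Twice as many stages.** Doubling that value of $s$ gives $\Delta\ge L$ and $\Lambda\le16L$. RKCD is then accelerated for all $\beta\le c\sqrt{\ell L}$, and it does not need to know the splitting (1). By Proposition 2, no realisation of the same polynomial with $O(s)$ stages tolerates perturbations of a larger order.

**Remark 1.** The partitioned method of [1], which freezes $\nabla g$ during a step, does not share this gain. For $A=\ell$ and $g(x)=\beta x^2/2$, it multiplies $x_n$ by $\alpha-(1-\alpha)\beta/\ell$. Since $\alpha\le1/2$, it diverges for $\beta>3\ell$, whatever the margin.

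Part (a) also shows that Proposition 3 is sharp in both $N$ and $\beta$.

**Proposition 5.** *Let $N\ge\max\{4,\sqrt\kappa/30\}$. Among methods that converge on $\mathcal Q_\beta$ and whose polynomial has $N$ oscillations of height $1/2$, the least number of stages $S$ satisfies*
$$c\,(N+N^2\beta/L)\le S\le C\,(N+N^2\beta/L).$$

## 5 A four-dimensional example

The following convex function makes RKCD behave exactly as it would on a linear equation with a complex eigenvalue. Identify $\mathbb R^4$ with $\mathbb C^2$, write $x=(z,w)$, and let $J(z,w)=(w,z)$. Define $f(0)=0$ and
$$f(z,w)=\frac m2\big(|z|^2+|w|^2\big)+\Big(\rho-\Delta-\frac\beta2\Big)\operatorname{Re}(\bar zw)+\frac\beta8\operatorname{Im}(\bar zw)\,\frac{|z|^2-|w|^2}{|z|^2+|w|^2}.\tag{5}$$

**Proposition 6.** *If $\beta+\Delta\le L-\ell$, the function (5) belongs to $\mathcal Q_\beta$ and has minimiser $0$. From $x_0=(1,0)$, RKCD produces*
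$$x_n=r_s(\lambda)^nJ^{sn}x_0,\qquad\lambda=L-\frac\beta2+\frac{i\beta}8 .$$

The stages alternate between the planes $w=0$ and $z=0$, as in the cyclic Chebyshev method of Golub and Varga [13]. On these two planes, the gradient of the last term in (5) acts as a rotation. The iterates diverge as soon as $|r_s(\lambda)|>1$.

## 6 Conclusion

For explicit Runge–Kutta methods with fixed coefficients, the RKCD polynomial is incompatible with acceleration on $\mathcal F_{\ell,L}$ when $\eta\ge1$ and the dimension is unrestricted. A margin of order $L$ does give acceleration for perturbations of a quadratic up to order $\sqrt{\ell L}$, and no realisation of the same polynomial with a comparable number of stages improves this order.

We have not shown that the exact polynomial $r_s$ has a realisation with $O(\sqrt\eta\,\kappa)$ stages that converges on $\mathcal F_{\ell,L}$, since Proposition 5 concerns the number of oscillations. Adaptive coefficients, the stage barrier in a fixed dimension, and the best constants also remain open.

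## A Proofs of the main results

### Proof of Proposition 1

The proof uses Lemmas 1 and 2, which are proved at the end of the appendix. The step involving pivots is a variant of the phase inequalities for matrix products in [14].

The polynomial $1-r$ is nonzero and has degree at most $S$, so we may assume $y\le\beta/43$. A real root within distance $y$ of $\mathcal I$ would lie in $[\ell,L]$ and make every point fixed for $f(x)=\lambda x^2/2$. The roots in question therefore come in conjugate pairs. Let $\lambda_1,\dots,\lambda_p$ be those in the upper half-plane, and assume $p\ge1$.

For each $k$, choose $\xi_k\in[\ell,L-\beta]$ such that $[\xi_k,\xi_k+\beta]$ contains $[\operatorname{Re}\lambda_k-\beta/8,\operatorname{Re}\lambda_k+\beta/8]$. With $\epsilon=2\arctan(8y/\beta)$, we have
$$\pi-\epsilon\le\arg\frac{\lambda_k-\xi_k-\beta}{\lambda_k-\xi_k}<\pi,\qquad \tan\epsilon\le\frac{17y}\beta<\frac12.\tag{6}$$

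Define
$$\mathsf T=-h(I-\mathbf 1\mathsf b^T)\mathsf A,\qquad E=\{G\in\mathbb R^S:\mathsf b^TG=0\}.\tag{7}$$
The range of $\mathsf T$ lies in $E$, and $\mathbf 1\notin E$. Since $\det(I+h\lambda\mathsf A)=1$, the rank-one determinant formula gives
$$\det(I-\lambda\mathsf T)=1-h\lambda\,\mathsf b^T\mathsf A(I+h\lambda\mathsf A)^{-1}\mathbf 1=\mathsf b^T(I+h\lambda\mathsf A)^{-1}\mathbf 1=\frac{1-r(\lambda)}{h\lambda}.$$
By Schur triangularisation, there is a full-rank $\mathsf V\in\mathbb C^{S\times p}$ with $\mathsf T\mathsf V=\mathsf V\mathsf U$, where $\mathsf U$ is upper triangular with diagonal entries $1/\lambda_k$. As $\mathsf U$ is invertible, the columns of $\mathsf V$ lie in $E+iE$.

Let $\mathsf M$ be the matrix from Lemma 1, with symmetric part $\mathsf H$ and skew part $\mathsf K$. Put $\mathsf Z(t)=\mathsf V^*(\mathsf H+t\mathsf K)\mathsf V$ for $0\le t\le1$. Its Hermitian part $\mathsf V^*\mathsf H\mathsf V$ is positive definite.

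The *pivots* of a matrix are the ratios of its successive leading principal minors. If the Hermitian part is positive definite, every pivot has positive real part. Indeed, its reciprocal is a diagonal entry of the inverse of a leading block, and that inverse again has positive definite Hermitian part. Let $d_k$ be the pivots of $\mathsf Z(1)$, so that $|\arg d_k|<\pi/2$.

Apply Lemma 1 to real and imaginary parts. For each $\xi\in[\ell,L-\beta]$, the matrix
$$(I-\xi\mathsf U)^*\,\mathsf Z(1)\,(I-(\xi+\beta)\mathsf U)$$
has positive definite Hermitian part. Its outer factors are lower and upper triangular, so its $k$th pivot is
$$|1-\xi/\lambda_k|^2\;d_k\;\frac{\lambda_k-\xi-\beta}{\lambda_k-\xi}.$$
Taking $\xi=\xi_k$ and using (6), we obtain $\arg d_k<\epsilon-\pi/2$ for every $k$.

Let $\sigma_1'\ge\dots\ge\sigma_p'$ be the eigenvalues of the Hermitian matrix $i\mathsf V^*\mathsf K\mathsf V$ relative to $\mathsf V^*\mathsf H\mathsf V$. Then
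$$\det\mathsf Z(t)=\det\mathsf Z(0)\prod_k(1-it\sigma_k').$$
Both $-\sum_k\arctan(t\sigma'_k)$ and the sum of the arguments of the pivots of $\mathsf Z(t)$ are continuous arguments of $\det\mathsf Z(t)$ that vanish at $t=0$. They therefore coincide. By the Courant–Fischer principle, $\sigma_k'\le\sigma_k$, with $\sigma_k$ as in Lemma 2. Hence
$$\frac1p\sum_{k=1}^p\arctan\sigma_k>\frac\pi2-\epsilon .$$

Set $t=2\tan\epsilon<1$. Define $\phi(\theta)=\log(1+t^2\tan^2\theta)$ on $[0,\pi/2)$ and $\phi(\theta)=0$ for $\theta<0$. For $\theta\ge0$ and $v=\tan\theta$, its derivative is $2t^2v(1+v^2)/(1+t^2v^2)$, so $\phi$ is convex and nondecreasing. Jensen's inequality and Lemma 2 give
$$p\log5=p\,\phi(\pi/2-\epsilon)\le\sum_{k=1}^p\phi(\arctan\sigma_k)\le(S-1)\log(1+t)\le2S\tan\epsilon .$$
By (6), $2p\le(68/\log5)\,Sy/\beta\le43\,Sy/\beta$. ∎

### Proof of Proposition 2

For integers $0\le k\le s/2$, the distinct numbers
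$$\lambda_k=m-\rho\cos\Big(\frac{2\pi k}s+i\tau\Big)=2m\sin^2\frac{\pi k}s+i\sqrt{\ell\Lambda}\,\sin\frac{2\pi k}s$$
satisfy $r_s(\lambda_k)=1$ and $|\operatorname{Im}\lambda_k|\le2\sqrt{\ell\operatorname{Re}\lambda_k}$.

As $k$ runs through the real interval $[0,s/2]$, the quantity $\sqrt{\operatorname{Re}\lambda_k}$ increases from $0$ to $\sqrt{2m}>\sqrt L$. Its slope is at most $\pi\sqrt{2m}/s\le\pi\sqrt{6\ell/\eta}$. The image of $\mathcal I$ under the square root has length at least $\sqrt L/8$. Thus at least $\sqrt{\eta\kappa}/62-1$ roots have real part in $\mathcal I$, and they lie within $2\sqrt{\ell L}$ of $\mathcal I$.

If $\sqrt{\eta\kappa}\ge124$, Proposition 1 gives
$$\frac{\sqrt{\eta\kappa}}{124}\le\frac{86\,S\sqrt{\ell L}}\beta,$$
which is the claim. Otherwise $\kappa\le124^2$, and
$$S\ge\deg r_s=s\ge\sqrt{\eta(\kappa-1)/2}\ge c\sqrt\eta\,(\kappa-1)\ge c\sqrt\eta\,\beta/\ell.$$
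For the last assertion, take $\beta=L-\ell\ge L/2$. ∎

### Proof of Proposition 3

Put $\Gamma=43S/\beta$, $M=\lfloor N/4\rfloor\ge N/7$ and $y=M/(6\Gamma)$. By regularity, $1-r$ has no zero on $\mathcal I$, so it is positive there. Let $u=\log(1-r)$. Since $1-r(\mu_i)\le2$, the increments of $u$ at the points $\mu_i$ alternate in sign and have modulus at least $\gamma/2$.

Let $\lambda_k$ run over all roots of $1-r$, and let $y_k=\operatorname{dist}(\lambda_k,\mathcal I)$. Split
$$u=u_1+u_2,\qquad u_1(\lambda)=\sum_{y_k\le y}\log|\lambda-\lambda_k|.$$
By Proposition 1, this sum has at most $M/6$ terms. The real rational function $u_1'''=\sum_{y_k\le y}2(\lambda-\lambda_k)^{-3}$ therefore changes sign at most $M/2$ times. So at least half of the $M$ windows $[\mu_{4i-4},\mu_{4i}]$ contain no sign change of $u_1'''$ in their interior.

Fix such a window $W$. Let $D_0,D_1,D_2$ denote the second divided differences on its three consecutive triples of points. For $u$, they alternate in sign and have modulus at least $\gamma/|W|^2$. Hence $(D_1-D_0)u$ and $(D_2-D_1)u$ have opposite signs and modulus at least $2\gamma/|W|^2$.

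For $u_1$, these two quantities are positive multiples of values of $u_1'''$ in $W$, so they are both nonnegative or both nonpositive. Consequently $|(D_{i+1}-D_i)u_2|\ge2\gamma/|W|^2$ for $i=0$ or $i=1$. Each $D_iu_2$ is a value of $u_2''/2$ in $W$, and so
$$\int_W|u_2'''|\ge\frac{4\gamma}{|W|^2}.$$
Summing over these windows and using the convexity of $x^{-2}$, we find
$$\int_{\mathcal I}|u_2'''|\ge\frac{\gamma M^3}{2(\mu_N-\mu_0)^2}.$$

For an upper bound, let $\nu_k$ be the point of $\mathcal I$ nearest to $\lambda_k$. Then $|\lambda-\lambda_k|^2\ge y_k^2+(\lambda-\nu_k)^2$ on $\mathcal I$, so $\int_{\mathcal I}2|\lambda-\lambda_k|^{-3}\,d\lambda\le4/y_k^2$. Proposition 1 now gives
$$\int_{\mathcal I}|u_2'''|\le\sum_{y_k>y}\int_{y_k}^\infty\frac{8\,dt}{t^3}\le\int_y^\infty\frac{8\Gamma t}{t^3}\,dt=\frac{48\Gamma^2}M .$$
The two bounds yield $96\,\Gamma^2(\mu_N-\mu_0)^2\ge\gamma M^4$, which is the claim. ∎

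### Proof of Proposition 4(a)

We take $c=2^{-16}$. After translating and absorbing affine terms into $g$, we may assume $x_*=0$, $g(0)=0$ and $\nabla g(0)=0$. Put
$$B=\frac{2(A-\ell I)}\rho,\qquad\bar g=\frac{2g}\rho,\qquad\bar\beta=\frac{2\beta}\rho,\qquad\delta=\frac{2\Delta}\rho,\qquad F(x)=\tfrac12x^TBx+\bar g(x).$$
Then $0\preceq B\preceq(4-\delta-\bar\beta)I$, and $F$ is convex and $4$-smooth with minimum $F(0)=0$.

Within one step, set $y_{-1}=y_1$ and continue the recurrence to $y_{s+1}$. With $x^j=y_j/t_j$ and $u_j=t_j\nabla\bar g(x^j)$, Algorithm 1 becomes the leapfrog scheme
$$y_{j+1}-2y_j+y_{j-1}=-z_j,\qquad z_j=By_j+u_j=t_j\nabla F(x^j),\qquad0\le j\le s.\tag{8}$$

*The case $\Delta<\ell$.* By (3), $\bar\beta\le\tau^2/16$. Let $Q=I-B/2$, so that $\|Q\|\le1$, and let $U_j$ be the Chebyshev polynomials of the second kind. Variation of constants gives
$$y_j=T_j(Q)y_0-\tfrac12U_{j-1}(Q)u_0-\sum_{k=1}^{j-1}U_{j-1-k}(Q)u_k .$$
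Since $\|U_j(Q)\|\le j+1$ and $\|u_k\|\le\bar\beta\|y_k\|$,
$$\|y_j\|\le\Big(1+\frac{j\bar\beta}2\Big)\|y_0\|+\bar\beta\sum_{k=1}^{j-1}(j-k)\|y_k\|.$$
The sequence $T_j(1+\bar\beta/2)\|y_0\|$ satisfies this relation with equality. By induction and (3),
$$\|y_s\|\le e^{s\sqrt{\bar\beta}}\|y_0\|\le t_s^{1/2}\|y_0\|.$$
Thus $\|x_{n+1}\|\le\alpha^{1/2}\|x_n\|$, which suffices.

*The case $\Delta\ge\ell$.* Let $\varepsilon=1/128$. By (3),
$$\tau^2\le\delta\le4,\qquad\bar\beta\le\varepsilon^2\tau\sqrt\delta.\tag{9}$$
Write $v_j=y_{j+1}-y_j$, $p_j=(v_j+v_{j-1})/2$ and $F_j=t_j^2F(x^j)$. Then $v_j=p_j-z_j/2$ and $v_{j-1}=p_j+z_j/2$. Smoothness of $F$ gives $\|z_j\|^2\le8F_j$.

We combine the usual leapfrog energy with the energy of the differenced sequence:
$$H_j=F_j+\tfrac12\langle v_j,v_{j-1}\rangle=F_j+\tfrac12\|p_j\|^2-\tfrac18\|z_j\|^2\ge0,$$
$$K_j=\tfrac12\|z_j\|^2+\tfrac12\langle v_j,Bv_{j-1}\rangle=\tfrac12\langle p_j,Bp_j\rangle+\tfrac12\langle z_j,(I-\tfrac B4)z_j\rangle\ge\tfrac\delta8\|z_j\|^2.$$
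For $V_j=H_j+K_j/\delta$, it follows that
$$F_j+\tfrac12\|p_j\|^2\le V_j,\qquad\|v_j\|^2\le4V_j,\qquad K_j\le\delta V_j.\tag{10}$$

Let $e_j=u_{j+1}-u_j$ and $\chi_j=t_{j+1}/t_j$. As $\cosh\tau\le3$, we have $1\le\chi_j\le e^\tau\le1+3\tau$. By (8), $z_j+z_{j+1}=v_{j-1}-v_{j+1}$. The terms containing $B$ therefore cancel in the increment of $H$, leaving
$$H_{j+1}-H_j=t_{j+1}^2\bar g(x^{j+1})-t_j^2\bar g(x^j)-\tfrac12\langle u_j+u_{j+1},v_j\rangle .$$
Convexity and $\bar g(0)=0$ give
$$t_{j+1}^2\bar g(x^{j+1})\le t_{j+1}^2\bar g(y_j/t_{j+1})+\langle u_{j+1},v_j\rangle\le\chi_jt_j^2\bar g(x^j)+\langle u_{j+1},v_j\rangle .$$
Hence
$$H_{j+1}-H_j\le(\chi_j-1)F_j+\tfrac12\langle e_j,v_j\rangle.\tag{11}$$

Next, $z_{j+1}-z_j=Bv_j+e_j$ gives
$$K_{j+1}-K_j=\tfrac12\langle z_j+z_{j+1},e_j\rangle=\big\langle(I-\tfrac B4)z_j+\tfrac12Bp_j,\,e_j\big\rangle+\tfrac12\|e_j\|^2 .$$
By Cauchy–Schwarz in an eigenbasis of $B$, we have $\|(I-\frac B4)z_j+\frac12Bp_j\|^2\le2K_j$. Together with (10), (11) and $\delta\le4$, this yields
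$$V_{j+1}\le\chi_jV_j+4\|e_j\|\sqrt{V_j/\delta}+\frac{\|e_j\|^2}{2\delta}.\tag{12}$$

To bound $e_j$, write
$$e_j=t_{j+1}\big(\nabla\bar g(x^{j+1})-\nabla\bar g(x^j)\big)+(t_{j+1}-t_j)\nabla\bar g(x^j),$$
and note that $t_{j+1}(x^{j+1}-x^j)=v_j-(\chi_j-1)y_j$. With $W_j=\max\{\sqrt{V_j},\,\varepsilon\tau\|y_j\|\}$, (9) and (10) give
$$\|e_j\|\le\bar\beta\big(\|v_j\|+6\tau\|y_j\|\big)\le8\varepsilon\tau\sqrt\delta\,W_j .$$
Substituting in (12), we get $V_{j+1}\le\chi_je^{32\varepsilon\tau}W_j^2$. Also $\varepsilon\tau\|y_{j+1}\|\le(1+2\varepsilon\tau)W_j$ by (10). Hence, by (3),
$$W_s^2\le t_s\,e^{32\varepsilon s\tau}\,W_0^2\le t_s^{3/2}\,W_0^2 .$$

It remains to pass from one step to the next. We have $V_j=\frac12\langle p_j,(I+B/\delta)p_j\rangle+t_j^2\mathcal V(x^j)$, where
$$\mathcal V=F-\tfrac18\|\nabla F\|^2+\tfrac1{2\delta}\langle\nabla F,(I-\tfrac B4)\nabla F\rangle .$$
Let $\mathcal E(x)=\max\{\mathcal V(x),\varepsilon^2\tau^2\|x\|^2\}$. Then $W_s^2\ge t_s^2\mathcal E(x_{n+1})$, while $p_0=0$ gives $W_0^2=\mathcal E(x_n)$. Therefore
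$$\mathcal E(x_{n+1})\le\alpha^{1/2}\mathcal E(x_n).$$
Finally, $\mathcal V(x)\le(2+8/\delta)\|x\|^2$ and (9) give $\varepsilon^2\tau^2\|x\|^2\le\mathcal E(x)\le16\|x\|^2/\tau^2$. The claim follows from $\tau^2\ge4\ell/\Lambda$. ∎

### Proof of Proposition 4(b)

Suppose first that $\Delta>(L-\ell)/2$. Then $\Lambda-\ell\le3\Delta$, so $s\le2\sqrt\eta\,\beta_*/\ell$. For $C$ large enough, Proposition 2 shows that RKCD is not $\beta$-regular.

Now let $\Delta\le(L-\ell)/2$, and take $C\ge1200$. Then $\beta'=600\beta_*$ satisfies $\beta'+\Delta\le L-\ell$. Proposition 6, whose proof below is independent, provides a function in $\mathcal Q_{\beta'}\subset\mathcal Q_\beta$ on which each step multiplies $\|x_n\|$ by $\alpha|T_s(\zeta)|$, where
$$\zeta=\frac{\rho-\Delta-\beta'/2+i\beta'/8}\rho=\cosh(\sigma+i\theta),\qquad\sigma>0 .$$
We have
$$(\operatorname{Im}\zeta)^2=\tanh^2\sigma\,\big(\sinh^2\sigma+1-(\operatorname{Re}\zeta)^2\big),\qquad1-(\operatorname{Re}\zeta)^2\le\frac{2\Delta+\beta'}\rho .$$
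If $\sigma<2\tau$, then (3) and $\Lambda\le4\rho$ give $\tanh^2\sigma\le8\ell/\rho$ and $\tanh\sigma\sinh\sigma\le4\sinh^2\tau\le16\ell/\rho$. This would imply
$$\frac{\beta'^2}{64}\le256\ell^2+8\ell(2\Delta+\beta')\le256\beta_*^2+8\beta_*\beta',$$
which is false for $\beta'=600\beta_*$. Hence $\sigma\ge2\tau$, and
$$\alpha|T_s(\zeta)|\ge\frac{\sinh2s\tau}{\cosh s\tau}=2\sinh s\tau\ge2\sqrt3>3.\qquad∎$$

### Proof of Proposition 5

A polynomial with $N$ oscillations has degree at least $N$. Together with Proposition 3, this gives the lower bound.

For the upper bound, let $\ell'=L/(30N)^2\le\ell$. Replacing $\ell$ by $\ell'$ enlarges $\mathcal Q_\beta$. Run RKCD with $\ell'$ in place of $\ell$, with $\eta=1$, and with the least $s$ for which
$$\Lambda\ge L+\frac{\beta^2}{c^2\ell'},$$
where $c$ is the constant of Proposition 4(a). This method converges on $\mathcal Q_\beta$, and
$$s\le1+30N+\frac{900N^2\beta}{cL}.$$
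The spacing argument for (4), now in the variable $\sqrt{\lambda-\ell'}$, places at least $30N/18-1\ge N+1$ consecutive alternation points in the original interval $\mathcal I$. The oscillations have height $2\alpha\ge2/\cosh\sqrt2>1/2$. ∎

### Proof of Proposition 6

The maps $\Sigma_1(z,w)=(-iw,iz)$ and $\Sigma_2(z,w)=(z,-w)$ are anticommuting symmetric involutions of $\mathbb R^4$. Put $q_i=\langle x,\Sigma_ix\rangle$ and $\varphi(x)=q_1q_2/(2\|x\|^2)$. The last term of (5) is $\beta\varphi/8$, and
$$\nabla\varphi(x)=\frac{q_2\Sigma_1x+q_1\Sigma_2x}{\|x\|^2}-\frac{q_1q_2\,x}{\|x\|^4}.\tag{13}$$
For $\|x\|=1$ and $n_i=\Sigma_ix-q_ix$, a further differentiation gives
$$\nabla^2\varphi(x)=(q_2\Sigma_1+q_1\Sigma_2)-q_1q_2I+2(n_1n_2^T+n_2n_1^T).$$

The vectors $\Sigma_1x$ and $\Sigma_2x$ are orthonormal, so $q_1^2+q_2^2\le1$. As $(q_2\Sigma_1+q_1\Sigma_2)^2=(q_1^2+q_2^2)I$, the first two terms each have norm at most $1$. Moreover,
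$$\|n_1n_2^T+n_2n_1^T\|=\|n_1\|\|n_2\|+|\langle n_1,n_2\rangle|=\sqrt{(1-q_1^2)(1-q_2^2)}+|q_1q_2|\le1.$$
By homogeneity, $\nabla\varphi$ is $4$-Lipschitz on $\mathbb R^4$ and vanishes at $0$.

It follows that $g=\frac\beta4\|x\|^2+\frac\beta8\varphi$ is convex and $\beta$-smooth. The function (5) has the form (1) with
$$A=(m-\beta/2)I+(\rho-\Delta-\beta/2)J.$$
The eigenvalues of $A$ are $L-\beta$ and $\ell+\Delta$, which lie in $[\ell,L-\beta]$. Thus $f\in\mathcal Q_\beta$, and $\nabla f(0)=0$.

If $z=0$ or $w=0$, then (13) gives $\nabla\varphi(x)=iJx$. On these two planes, therefore, $\Psi_j(y)=\frac{m-\lambda}\rho Jy$. If $y_0$ lies in one of the planes, induction on $j$ gives
$$y_j=T_j\Big(\frac{m-\lambda}\rho\Big)J^jy_0,$$
which again lies in one of them. Hence $x_{n+1}=r_s(\lambda)J^sx_n$. ∎

### Two auxiliary lemmas

The first lemma adapts to fixed points the known duality between periodic orbits and Zames–Falb multipliers; see [15, 16] and also [4, 5].

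**Lemma 1.** *Consider a $\beta$-regular method with $S\ge2$, and let $\mathsf T$ and $E$ be as in (7). There is a doubly stochastic matrix $\mathsf P$ with positive entries such that $\mathsf M=I-\mathsf P$ satisfies*
$$(G-\xi\mathsf TG)^T\,\mathsf M\,\big(G-(\xi+\beta)\mathsf TG\big)>0\qquad\text{for all }G\in E\setminus\{0\},\ \xi\in[\ell,L-\beta].$$

*Proof.* For a permutation matrix $\Pi$, let $q_\Pi(\xi,G)$ be the displayed expression with $\mathsf M=I-\Pi$. Let $\mathcal C\subset\mathbb R^{S!}$ be the convex hull of the vectors $(q_\Pi(\xi,G))_\Pi$ with $G\in E$, $\|G\|=1$ and $\xi\in[\ell,L-\beta]$. This set is compact.

Suppose that $\mathcal C$ meets the nonpositive orthant. Absorbing the convex weights into $G$, we find nonzero $G^{(1)},\dots,G^{(d)}\in E$ and $\xi_1,\dots,\xi_d\in[\ell,L-\beta]$ with
$$\sum_iq_\Pi(\xi_i,G^{(i)})\le0\qquad\text{for every }\Pi.$$
For $1\le j\le S$, let $G_j,X_j\in\mathbb R^d$ have coordinates $G_j^{(i)}$ and $(\mathsf TG^{(i)})_j$. Put
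$$A=\operatorname{diag}(\xi_i),\qquad u_j=G_j-AX_j,\qquad w_j=X_j-u_j/\beta .$$
The inequalities say that $\sum_j\langle u_j,w_j-w_{\pi(j)}\rangle\ge0$ for every permutation $\pi$. The pairs $(w_j,u_j)$ are thus cyclically monotone. By Rockafellar's theorem [17, Theorem 24.8], there is a closed proper convex function $\psi$ with $u_j\in\partial\psi(w_j)$ for all $j$.

The Moreau envelope $g(x)=\min_w\{\psi(w)+\frac\beta2\|x-w\|^2\}$ is convex and $\beta$-smooth, and $\nabla g(X_j)=u_j$. So $f=\frac12x^TAx+g$ lies in $\mathcal Q_\beta$ and satisfies $\nabla f(X_j)=G_j$. By (7),
$$X_i=X_1-h\sum_{j<i}a_{ij}G_j,\qquad\sum_jb_jG_j=0 .$$
Hence $X_1$ is a fixed point of (2). It is not the minimiser, because otherwise all $G_j$ would vanish. This contradicts regularity.

We may therefore separate $\mathcal C$ strictly from the nonpositive orthant. This gives weights $\theta_\Pi\ge0$ with sum $1$ such that $\sum_\Pi\theta_\Pi q_\Pi>0$ on $\mathcal C$. By compactness, the inequality survives a small perturbation that makes all the weights positive. Take $\mathsf P=\sum_\Pi\theta_\Pi\Pi$. ∎

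The second lemma limits the number of directions in which the skew part of such a matrix can dominate its symmetric part.

**Lemma 2.** *Let $\mathsf P$ be an $S\times S$ doubly stochastic matrix with positive entries, and let $\mathsf H,\mathsf K$ be the symmetric and skew parts of $I-\mathsf P$. Then $\mathsf H$ and $i\mathsf K$ define Hermitian forms on $\mathbb C^S/\mathbb C\mathbf 1$, and the first is positive definite. The eigenvalues $\sigma_1\ge\dots\ge\sigma_{S-1}$ of $i\mathsf K$ relative to $\mathsf H$ satisfy*
$$\prod_{\sigma_k>0}(1+t^2\sigma_k^2)\le(1+t)^{S-1},\qquad0\le t\le1 .$$

*Proof.* Both matrices annihilate $\mathbf 1$, and $\mathsf H$ is the Laplacian of a connected weighted graph. This proves the first assertion.

Complex conjugation shows that the $\sigma_k$ are symmetric about $0$. Write $\det'$ for the determinant after deleting the last row and column. Then
$$\frac{\det'(\mathsf H+t\mathsf K)}{\det'\mathsf H}=\prod_k(1-it\sigma_k)=\prod_{\sigma_k>0}(1+t^2\sigma_k^2).$$

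The matrix $\mathsf H+t\mathsf K$ has zero row sums and off-diagonal entries $-w_{ij}(t)$, where
$$0\le w_{ij}(t)=\tfrac{1+t}2\mathsf P_{ij}+\tfrac{1-t}2\mathsf P_{ji}\le(1+t)\,w_{ij}(0).$$
Tutte's directed matrix-tree theorem [18] states that $\det'$ of such a matrix is the sum, over all spanning trees directed towards vertex $S$, of the product of the weights $w_{ij}(t)$ on their edges $i\to j$. Each tree has $S-1$ edges. Comparing the sums term by term gives $\det'(\mathsf H+t\mathsf K)\le(1+t)^{S-1}\det'\mathsf H$. ∎
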